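\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ven}{\boldsymbol{n}}
\newcommand{\vex}{\boldsymbol{x}}
\newcommand{\vek}{\boldsymbol{k}}
\newcommand{\vet}{\boldsymbol{\theta}}
\newcommand{\Tn}{T_{\ven}}
\newcommand{\Yn}{Y_{\ven}}
\newcommand{\Hn}{H_{\ven}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}

\title{Corner localization of the eigenvectors of\\ flipped two-level Toeplitz matrices}
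\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Tn(f)$ be a real banded two-level Toeplitz matrix on a grid of bounded aspect ratio, and let $\Yn$ be the exchange matrix. The eigenvalues of $\Yn\Tn(f)$ are known to be distributed as $\pm|f|$, as they would be if the eigenvectors were plane waves. We prove that, for open sets of generating functions, no orthonormal eigenbasis is evenly spread over the grid: a positive proportion of the eigenvectors have excess mass at two corners. This holds for nonnegative or triangular $f$, and for their small perturbations, whenever an interval of level sets of $|f|$ consists of pairs of curves winding diagonally round the torus and an associated rotation number is not constant. On square grids, for sufficiently small but fixed perturbations of diffusion along a grid diagonal, all but an arbitrarily small proportion of the eigenvectors have nearly all their mass on an arbitrarily small proportion of the entries. For nonnegative nine-point and triangular four-point generating functions with such level sets, a positive proportion of the eigenvalues are exponentially close to explicit numbers that do not depend on $\ven$. It also follows that the quantum ergodicity theorem of McKenzie and Sabri for periodic graphs with one vertex per cell fails under Dirichlet boundary conditions.
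\end{abstract}

\section{Introduction}
Mazza and Pestana \cite{MP21} and Ferrari, Furci and Serra-Capizzano \cite{FFS} proved that the eigenvalues of a real flipped multilevel Toeplitz matrix $\Yn\Tn(f)$ are distributed as $\pm|f|$. These symmetric matrices arise when MINRES is used for nonsymmetric Toeplitz systems \cite{PW15}. The experiments in \cite{MP21} go a step further, and match each computed eigenvalue to a point of a uniform grid of frequencies. They suggest the picture familiar from circulant and sine-transform matrices, in which the eigenvalues are samples of the symbol and the eigenvectors are waves filling the grid. In this paper we show that, already for two levels, this picture can be wrong for most of the eigenvectors.

The earlier results that we know of support the picture. For one level, the sampling of eigenvalues is made precise in \cite{BEG}, and eigenvectors are studied in \cite{BGM,ZT}. For several levels, McKenzie and Sabri \cite[Theorem 1.1]{MS} consider the adjacency matrix of any periodic graph with one vertex per cell, on a box of $N$ sites with periodic boundary conditions. They prove that every orthonormal eigenbasis $(v_i)$ is \emph{equidistributed}, that is,
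\begin{equation}\label{eq:QE}
\frac1N\sum_{i=1}^N\Big|v_i^*D v_i-\frac{\operatorname{tr}D}{N}\Big|^2\longrightarrow0
\end{equation}
for every bounded sequence of diagonal matrices $D$. They ask what happens under Dirichlet conditions, which turn the adjacency matrix into a multilevel Toeplitz matrix. Cao and Xiang \cite{CX} proved \eqref{eq:QE} in that setting for the nearest-neighbour lattice.

We call a level of $|f|$ \emph{oblique} if its level set consists of the graphs of two increasing circle diffeomorphisms. Such levels occur, for example, when diffusion is strongest along a diagonal of the grid. Each oblique level has a rotation number $\alpha$. For trigonometric polynomials $f$ with real coefficients, and grids of bounded aspect ratio, we prove the following.
\begin{enumerate}
\item Let $f$ be nonnegative or triangular, with an interval of oblique levels on which $\alpha$ is not constant. Then \eqref{eq:QE} fails for every orthonormal eigenbasis of $\Yn\Tn(f)$. The same is true for all nearby generating functions of any fixed degree, symmetric or not (Theorem~\ref{thm:main}). This includes unweighted connected graphs (Example~\ref{ex:graph}).
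\item Let $\delta>0$ and let the grid be square. If $f$ has fixed degree and is close enough to $2-2\cos(\theta_1-\theta_2)$ or to $\ee^{\ii\theta_1}+\ee^{\ii\theta_2}$, then for large $N$ at least $(1-\delta)N$ eigenvectors have a fraction $1-\delta$ of their mass on at most $\delta N$ entries (Theorem~\ref{thm:loc}). The unperturbed matrices decouple along the grid diagonals. The point is that localization survives a coupling that stays fixed as $N\to\infty$.
\item Let $f$ have an interval of oblique levels, and be nonnegative with a nine-point stencil or triangular with a four-point stencil. Then a positive proportion of the eigenvalues are exponentially close to the numbers $\pm\sigma$ for which $\alpha(\sigma)$ is rational (Theorem~\ref{thm:exact}). The corresponding self-adjoint quarter-plane Toeplitz operator has eigenvalues of infinite multiplicity that are dense in an interval. With one level, a nonscalar self-adjoint Toeplitz operator has no eigenvalues at all \cite{Ros}.
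\end{enumerate}

The mechanism is a trapping effect. A wave packet at an oblique level bounces between two adjacent sides of the grid. Every second bounce moves its frequency by a circle map, and multiplies its distance from the corner by the reciprocal of the derivative of that map. If the map is smoothly conjugate to a rotation, then these factors telescope and the packet never leaves.

Several ingredients are classical. Circle maps made of two reflections appear in John's study of the Dirichlet problem for the wave equation \cite{John}. Their linearization on biquadratic curves is known from that problem \cite{BZ} and from random walks in the quarter plane \cite{FIM}. The construction of approximate eigenvectors near Diophantine tori follows the ideas of Lazutkin \cite{Laz}. Approximate eigenvectors are combined with eigenvalue counts to disprove equidistribution statements in, for example, \cite{Gom,Zel}.

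Section~\ref{sec:prelim} introduces oblique levels and describes reflection at one side of the grid. The three theorems are proved in Section~\ref{sec:main} and applied to concrete stencils in Section~\ref{sec:ex}. Section~\ref{sec:conc} records what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $f(\vet)=\sum_{\vek\in\Z^2}t_{\vek}\ee^{\ii\langle\vek,\vet\rangle}$ is a trigonometric polynomial with real coefficients. It has \emph{degree at most $d$} if $t_{\vek}=0$ whenever $\max(|k_1|,|k_2|)>d$. It is \emph{triangular} if $t_{\vek}=0$ whenever $\min(k_1,k_2)<0$. By \emph{nonnegative} we mean real-valued with $f\ge0$.

For $\ven=(n_1,n_2)$ we put $N=n_1n_2$ and $n=\min(n_1,n_2)$. Vectors are indexed by the grid points $\vex$ with $1\le x_j\le n_j$, and $\Tn(f)=[t_{\vex-\boldsymbol y}]$. The exchange matrix $\Yn$ sends $\vex$ to its \emph{mirror image} $(n_1+1-x_1,n_2+1-x_2)$. The flipped matrix
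\[
\Hn=\Yn\Tn(f)
\]
is real symmetric, and $\Hn^2=\Tn(f)^*\Tn(f)$. We denote by $v_1,\dots,v_N$ an arbitrary orthonormal eigenbasis of $\Hn$, with eigenvalues $\lambda_1,\dots,\lambda_N$. The \emph{mass} of $v$ on a set $S$ is $\|v\|_S^2=\sum_{\vex\in S}|v(\vex)|^2$.

Let $\N=\{1,2,\dots\}$. We write $T(f)$ for the Toeplitz matrix indexed by $\N^2$, and $T(p)$ for the one indexed by $\N$ when $p$ is univariate. These matrices are banded, so they act on arbitrary sequences. If $f$ is triangular, then $T(f)^*T(f)=T(|f|^2)$.

\subsection{Oblique levels and their circle maps}
\begin{definition}
A number $\sigma>0$ is an \emph{oblique level} if $\{|f|=\sigma\}$ is the disjoint union of the graphs $\theta_2=\phi_\pm(\theta_1)$ of two orientation-preserving circle diffeomorphisms, and $\nabla|f|\ne0$ on this set.
\end{definition}

We choose the labels so that $\pm\partial_2|f|>0$ on the graph of $\phi_\pm$, and the lifts so that $\phi_-<\phi_+<\phi_-+2\pi$. Define
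\[
G=\phi_-^{-1}\circ\phi_+,\qquad \alpha(\sigma)=\lim_{k\to\infty}\frac{G^k(s)-s}{2\pi k}.
\]
Oblique levels form an open set, on which $\phi_\pm$ and $G$ are analytic in $(s,\sigma)$. Since $\partial_\sigma\phi_+>0>\partial_\sigma\phi_-$, we have $\partial_\sigma G>0$. The rotation number $\alpha$ is continuous and nondecreasing on every interval of oblique levels.

Let $\mathcal D_\nu$ be the set of $\alpha$ with $|\alpha-k/q|\ge\nu q^{-3}$ for all $k\in\Z$ and $q\in\N$. Almost every number lies in some $\mathcal D_\nu$ with $\nu>0$. We call an oblique level \emph{Diophantine} if its rotation number does.

\begin{theorem}[see \cite{Her,Yoc} for (i) and \cite{Arn} for (ii)]\label{thm:circle}
Let $G$ be a lift of an analytic orientation-preserving circle diffeomorphism with rotation number $\alpha\in\mathcal D_\nu$.
\begin{itemize}
\item[(i)] There is a lift $\omega$ of a $C^\infty$ circle diffeomorphism such that $\omega\circ G=\omega+2\pi\alpha$.
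\item[(ii)] For all $\eta,\epsilon>0$ there is $\epsilon'=\epsilon'(\nu,\eta,\epsilon)>0$ with the following property. If $G$ is holomorphic and $|G(s)-s-2\pi\alpha|\le\epsilon'$ for $|\operatorname{Im}s|\le\eta$, then $|\omega'-1|\le\epsilon$ on the real line.
\end{itemize}
\end{theorem}

At a level where such a conjugacy $\omega$ is given, its \emph{distortion} is
\begin{equation}\label{eq:Lambda}
\Lambda(\sigma)=\max_{s,\pm}\ \max\Big\{\omega',\ \frac1{\omega'},\ \frac{\omega'}{\phi_\pm'},\ \frac{\phi_\pm'}{\omega'}\Big\}.
\end{equation}
This is a Borel function on the Diophantine levels, because up to a constant $\omega$ is the pointwise limit of $k^{-1}\sum_{j<k}(G^j-2\pi j\alpha)$.

The next lemma extends the conjugacy approximately to neighbouring levels.

\begin{lemma}\label{lem:normal}
Let $\sigma_0$ be a Diophantine level, let $K\ge2$, and let $\rho$ be a real $2\pi$-periodic function of $s$, smooth in $(s,\sigma)$. For $\sigma$ near $\sigma_0$ there are a lift $\omega$ of a circle diffeomorphism, a real periodic function $\chi$, both smooth in $(s,\sigma)$, and real polynomials $\tilde\alpha,\tilde\beta$ such that
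\begin{equation}\label{eq:normal}
\begin{aligned}
\omega\circ G&=\omega+2\pi\tilde\alpha(\sigma)+O(|\sigma-\sigma_0|^K),\\
\chi\circ G&=\chi+\rho-2\pi\tilde\beta(\sigma)+O(|\sigma-\sigma_0|^K)
\end{aligned}
\end{equation}
in the $C^1$ norm. Moreover, $\alpha$ is differentiable at $\sigma_0$ and $\alpha'(\sigma_0)=\tilde\alpha'(\sigma_0)>0$.
\end{lemma}

\begin{proof}
Write $G_0$ for $G$ at $\sigma_0$, and seek $\chi=\sum_{k<K}(\sigma-\sigma_0)^k\chi_k$. The terms of order $k$ give an equation
\[
\chi_k\circ G_0-\chi_k=R_k-\text{const},
\]
where $R_k$ is smooth and is determined by $\rho$ and $\chi_0,\dots,\chi_{k-1}$. Theorem~\ref{thm:circle}(i) replaces $G_0$ by a Diophantine rotation. For a suitable constant the equation is then solved by Fourier series.

The same argument with $s-G(s)$ in place of $\rho$ produces $\omega(s)-s$. At $\sigma_0$ this $\omega$ is the conjugacy of Theorem~\ref{thm:circle}, up to a constant. Hence it is a diffeomorphism for nearby $\sigma$. The first relation in \eqref{eq:normal} now gives $\alpha=\tilde\alpha+O(|\sigma-\sigma_0|^K)$. Differentiating that relation at $\sigma_0$, and integrating against the $G_0$-invariant measure $\omega'\,\dd s$, gives
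\begin{equation}\label{eq:alphaprime}
4\pi^2\tilde\alpha'(\sigma_0)=\int_0^{2\pi}\omega'(G(s))\,\partial_\sigma G(s)\,\omega'(s)\,\dd s>0. \qedhere
\end{equation}
\end{proof}

\subsection{Reflection at one side of the grid}
\begin{lemma}\label{lem:half}
Let $p$ be a univariate trigonometric polynomial and let $\sigma>0$. Suppose that $e=|p|^2-\sigma^2$ has exactly two real zeros $\zeta_\pm$ modulo $2\pi$, both simple, and that $B=T(p)^*T(p)-\sigma^2I$ is injective on $\ell^2(\N)$. Then, for small $\gamma>0$, the equation $BU=0$ has a unique solution of the form
\[
U(x)=\ee^{-\ii x\zeta_+}+a\,\ee^{-\ii x\zeta_-}+U^\flat(x),\qquad \ee^{\gamma x}U^\flat\in\ell^2,
\]
and $|a|^2=|e'(\zeta_+)/e'(\zeta_-)|$. The hypotheses persist under small changes of $\sigma$ and of $p$ within a fixed degree, and $(a,\ee^{\gamma x}U^\flat)\in\C\oplus\ell^2$ varies smoothly.
\end{lemma}

\begin{proof}
Choose $\gamma$ so that $e$ has no other zeros with $|\operatorname{Im}\theta|\le\gamma$, and put $\mathcal X=\ee^{-\gamma x}\ell^2$. The matrix $B$ differs from $T(e)$ in finitely many entries. As a Laurent polynomial in $z=\ee^{\ii\theta}$, the symbol $e$ has winding number $1$ on $|z|=\ee^\gamma$. So $B$ is Fredholm of index $-1$ on $\mathcal X$, by the index theorem for Toeplitz operators \cite[Chapter 1]{BS}. The sequences $B\ee^{-\ii x\zeta_\pm}$ have finite support. Therefore
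\[
\tilde B:\C\oplus\mathcal X\to\mathcal X,\qquad \tilde B(a,R)=B(a\,\ee^{-\ii x\zeta_-}+R),
\]
has index $0$.

Suppose that $U=a_+\ee^{-\ii x\zeta_+}+a_-\ee^{-\ii x\zeta_-}+R$, with $R\in\mathcal X$, solves $BU=0$. Let $D=\operatorname{diag}\varphi(x/L)$, where $\varphi$ is smooth, compactly supported and equal to $1$ near $0$. Since $B$ is Hermitian, $U^*(BD-DB)U=0$. Up to a banded matrix with $O(L)$ entries of size $O(L^{-2})$, the commutator equals $\ii L^{-1}\operatorname{diag}(\varphi'(x/L))\,T(e')$. As $L\to\infty$ the oscillating cross terms disappear, and we obtain
\[
|a_+|^2e'(\zeta_+)+|a_-|^2e'(\zeta_-)=0.
\]
In particular, $a_+=0$ forces $a_-=0$ and then $R=0$. So $\tilde B$ is injective, and hence invertible. The required solution is given by $(a,U^\flat)=-\tilde B^{-1}B\ee^{-\ii x\zeta_+}$, which is smooth in the data.

Invertibility of $\tilde B$ is an open condition. It implies injectivity of $B$ on $\ell^2$, since an $\ell^2$ solution eventually satisfies a recurrence with constant coefficients and therefore lies in $\mathcal X$.
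\end{proof}

At an oblique level we apply the lemma to $p=f(s,\cdot)$ and to $p=f(\cdot,\phi_+(s))$. Provided that the injectivity hypothesis holds, this gives solutions
\begin{equation}\label{eq:UV}
\begin{aligned}
U(x_2;s)&=\ee^{-\ii x_2\phi_+(s)}+a(s)\,\ee^{-\ii x_2\phi_-(s)}+U^\flat(x_2;s),\\
V(x_1;s)&=\ee^{-\ii x_1s}+b(s)\,\ee^{-\ii x_1G(s)}+V^\flat(x_1;s).
\end{aligned}
\end{equation}

\begin{definition}
An oblique level is \emph{admissible} if the injectivity hypothesis holds in both cases for all $s$, and the nonvanishing functions $a$ and $b$ have winding number zero.
\end{definition}

\begin{lemma}\label{lem:adm}
If $f$ is nonnegative or triangular, then every oblique level is admissible. A compact interval of admissible levels remains admissible under small changes of $f$ within any fixed degree.
\end{lemma}

\begin{proof}
The second assertion follows from Lemma~\ref{lem:half} and compactness.

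For the first, put $F=|p|^2-\sigma^2$ in the triangular case, so that $B=T(F)$. In the nonnegative case put $F=p-\sigma$, so that $B=(T(p)+\sigma I)T(F)$ with a positive definite first factor. Since $F$ is real and nonconstant, $T(F)$ is injective on $\ell^2$ \cite{Ros}, and so is $B$.

By the Fej\'er--Riesz theorem, on $|z|=1$ we have
\[
F=\text{const}\cdot z^{-1}(1-z\ee^{-\ii\zeta_+})(1-z\ee^{-\ii\zeta_-})\,|Q(z)|^2 .
\]
Here $Q$ is a polynomial with $Q(0)=1$ and no zeros in $|z|\le1$, and it depends continuously on $s$. The Taylor coefficients of $1/[(1-z\ee^{-\ii\zeta_+})(1-z\ee^{-\ii\zeta_-})Q(z)]$ solve $T(F)U=0$. Partial fractions then show that the coefficient $a$ of Lemma~\ref{lem:half} is $-Q(\ee^{\ii\zeta_+})/Q(\ee^{\ii\zeta_-})$. Replacing $Q(z)$ by $Q(\tau z)$, $0\le\tau\le1$, deforms this to the constant $-1$ through nonvanishing functions of $s$.
\end{proof}

Let $w_\pm(s)$ be the absolute value of $\partial_2|f|^2$ at $(s,\phi_\pm(s))$, and write $w=w_+$. The absolute value of $\partial_1|f|^2$ at the same point is $\phi_\pm'w_\pm$. Since $G'=\phi_+'/(\phi_-'\circ G)$, Lemma~\ref{lem:half} gives
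\[
|a|^2=\frac{w_+}{w_-},\qquad |b|^2=\frac{G'\,w_+}{w_-\circ G}.
\]
At admissible levels we therefore have
\begin{equation}\label{eq:rho}
\frac{b}{a\circ G}=\Big(\frac{G'\,w}{w\circ G}\Big)^{1/2}\ee^{\ii\rho},
\end{equation}
where $\rho$ is real, periodic and smooth in $(s,\sigma)$.

\section{Main results}\label{sec:main}
We begin with a proposition that describes the eigenvectors whose eigenvalues are close in modulus to one Diophantine level. For $\Lambda_0>1$, let $S_m$ be the union of the strip
\[
\{\vex:\ m/\Lambda_0\le x_1+x_2\le\Lambda_0m\}
\]
and its mirror image.

\begin{proposition}\label{prop:key}
Let $\sigma_0$ be an admissible Diophantine level with $\Lambda(\sigma_0)<\Lambda_0$, and fix $0<\kappa<1/\Lambda_0$. Put $X=2n^{-1/2}\alpha'(\sigma_0)$. For large $n$ there is a finite set of pairs $(m,\sigma)$, with $m\in\N$ and $\kappa n\le m\le n/\Lambda_0$, and a partition of this set into \emph{clusters}, with the following properties.
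\begin{itemize}
\item[(i)] Each $m$ occurs in $(1+o(1))mX$ pairs, uniformly in $m$.
\item[(ii)] Fix $L\in\N$, and let $\kappa n\le M\le n/\Lambda_0$. For large $n$, at most $3XM^2/L$ of the pairs with $m\le M$ lie in clusters that contain more than $L$ such pairs.
\item[(iii)] The clusters $\cC$ have pairwise disjoint index sets $\cI(\cC)$, all contained in
\[
\cI_{\sigma_0}=\big\{i:\ \big||\lambda_i|-\sigma_0\big|\le n^{-1/2}+n^{-10}\big\}.
\]
If $\cC'\subset\cC$ and $S=\bigcup_{(m,\sigma)\in\cC'}S_m$, then, uniformly in $\cC'$,
\[
\sum_{i\in\cI(\cC)}\|v_i\|_S^2\ge(2-o(1))\,\#\cC'.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:normal} with $K=44$ and with $\rho$ from \eqref{eq:rho}. We take all pairs with $m$ in the stated range and
\begin{equation}\label{eq:quant}
|\sigma-\sigma_0|\le n^{-1/2},\qquad m\tilde\alpha(\sigma)-\tilde\beta(\sigma)\in\Z.
\end{equation}
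Order the pairs by $\sigma$, and start a new cluster at every gap longer than $n^{-10}$. Constants below may depend on $f,\sigma_0,\Lambda_0$ and $\kappa$.

\emph{Step 1: counting.}
The function in \eqref{eq:quant} has derivative $(1+o(1))m\alpha'(\sigma_0)$, which proves (i). There are $O(n^{3/2})$ pairs in all, so the levels in one cluster differ by at most $n^{-8}$. Levels with the same $m$ differ by at least a constant times $1/n$. Hence the values of $m$ in one cluster are distinct.

Suppose that a cluster has more than $L$ pairs with $m\le M$. Two of these values of $m$ differ by at most $M/L$. Subtracting their relations \eqref{eq:quant} shows that, throughout the cluster, $\tilde\alpha(\sigma)$ is within $O(n^{-7})$ of a reduced fraction $k/q$ with $q\le M/L$.

Any two pairs that are this close to $k/q$ satisfy $(m-m')k/q\in\Z+O(n^{-6})$. Their values of $m$ are therefore congruent modulo $q$, and they are distinct. So the fraction accounts for at most $2M/q$ pairs with $m\le M$. For each $q$ there are at most $(1+o(1))qX+1$ relevant values of $k$. Summing over $q\le M/L$ gives at most $(2+o(1))XM^2/L+O(n\log n)$ pairs. This proves (ii), since $XM^2$ is of order $n^{3/2}$.

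\emph{Step 2: a wave trapped at the corner.}
Fix a pair $(m,\sigma)$ and put
\[
c=(\omega'/w)^{1/2}\,\ee^{\ii(m\omega+\chi)}.
\]
The remainders in \eqref{eq:normal} are $O(n^{-22})$. Combining \eqref{eq:normal}, \eqref{eq:rho} and \eqref{eq:quant}, we find that
\begin{equation}\label{eq:match}
(c\circ G)\,(a\circ G)\,G'-c\,b=O(n^{-21}).
\end{equation}
Using \eqref{eq:UV}, define
\[
u(\vex)=\int_0^{2\pi}c(s)\,\ee^{-\ii x_1s}\,U(x_2;s)\,\dd s,\qquad
\tilde u(\vex)=\int_0^{2\pi}c(s)\,\ee^{-\ii x_2\phi_+(s)}\,V(x_1;s)\,\dd s.
\]
Let $u^\flat$ and $\tilde u^\flat$ be the same integrals with $U^\flat$ and $V^\flat$ in place of $U$ and $V$. Both $u-u^\flat$ and $\tilde u-\tilde u^\flat$ are superpositions of plane waves with frequencies in $\{|f|=\sigma\}$. Their first terms coincide. After the substitution $s\mapsto G(s)$ in the second term of $u-u^\flat$, relation \eqref{eq:match} shows that
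\begin{equation}\label{eq:two}
\Psi:=u+\tilde u^\flat=\tilde u+u^\flat+O(n^{-21})
\end{equation}
entrywise on $\N^2$.

Choose $\Lambda_1$ with $\Lambda(\sigma_0)<\Lambda_1<\Lambda_0$, and put $\Sigma=\{\vex\in\N^2: m/\Lambda_1\le x_1+x_2\le\Lambda_1m\}$. We call a quantity \emph{negligible} if it is $O(n^{-l})$ for every $l$. The phases in $u-u^\flat$ are $m\omega(s)-x_1s-x_2\phi_\pm(s)$. By \eqref{eq:Lambda}, for $\vex\notin\Sigma$ the absolute values of their derivatives are bounded below by a constant times $n+x_1+x_2$. Repeated integration by parts shows that $u-u^\flat$ is negligible outside $\Sigma$.

The term $u^\flat$ is $O(\ee^{-\gamma x_2})$. For $x_2\le\sqrt n$ and $\vex\notin\Sigma$, its phase $m\omega(s)-x_1s$ is again nonstationary. So $u^\flat$ is negligible outside $\Sigma$, and for the same reasons it is negligible whenever $x_1$ is bounded. In the same way, $\tilde u^\flat$ is negligible outside $\Sigma$ and whenever $x_2$ is bounded.

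Let $f$ have degree at most $d$, and put $A=T(f)^*T(f)-\sigma^2I$. In the rows with $x_1>2d$, the matrix $A$ agrees with its analogue on $\Z\times\N$, which annihilates $u$. In the rows with $x_2>2d$, it agrees with its analogue on $\N\times\Z$, which annihilates $\tilde u$. We estimate $A\Psi$ in four sets of rows.
\begin{itemize}
\item If $x_1,x_2>2d$, then $A$ annihilates $u$, $\tilde u$ and the plane-wave part $\tilde u-\tilde u^\flat$. Hence $A\Psi=0$.
\item If $x_1>2d\ge x_2$, then $A\Psi=A\tilde u^\flat$, which is negligible.
\item If $x_2>2d\ge x_1$, then $A\Psi=Au^\flat+O(n^{-21})=O(n^{-21})$, by \eqref{eq:two}.
\item If $x_1,x_2\le2d$, then only negligible entries of $\Psi$ are involved.
\end{itemize}
Let $\psi=\psi_{m,\sigma}$ equal $\Psi$ on $\Sigma$ and vanish elsewhere. Then $A\psi$ has $O(n^2)$ nonzero entries, so $\|A\psi\|=O(n^{-20})$. The set $\Sigma$ lies at a distance of order at least $n$ from the two far sides of the grid. Consequently
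\begin{equation}\label{eq:res}
\|(\Hn^2-\sigma^2I)\psi\|=O(n^{-20}).
\end{equation}

\emph{Step 3: independence within a cluster.}
We claim that, for all coefficients $y_m$,
\begin{equation}\label{eq:gram}
\Big\|\sum_{(m,\sigma)\in\cC}y_m\psi_{m,\sigma}\Big\|^2\ge c_0\sum|y_m|^2
\end{equation}
with a constant $c_0>0$. Since $U(\cdot\,;s)\ne0$, compactness gives an $x_0$ such that $\sum_{x_2\le x_0}|U(x_2;s)|^2$ is bounded below uniformly in $s$ and $\sigma$. For $x_2\le x_0$, the sequences $\psi(\cdot,x_2)$, extended by zero, and $u(\cdot,x_2)$ differ by a negligible amount in $\ell^2(\Z)$. Indeed, integration by parts bounds $u$ outside $\Sigma$ by $O((n+|x_1|)^{-l})$, for $x_1$ of either sign.

Replacing all levels in $\cC$ by one of them changes each function $cU$ by $O(n^{-7})$, and $\#\cC\le n$. By Parseval's identity, the left side of \eqref{eq:gram} is therefore at least a positive constant times
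\[
\int_0^{2\pi}\Big|\sum y_m\ee^{\ii m\omega}\Big|^2\omega'\,\dd s-o(1)\sum|y_m|^2=(2\pi-o(1))\sum|y_m|^2 .
\]

\emph{Step 4: passage to eigenvectors.}
Put $\xi^\pm=\psi\pm\sigma^{-1}\Hn\psi$. These vectors are supported in $S_m$. The second term is supported in the mirror half of the grid, so \eqref{eq:gram} also holds for the vectors $\xi^+$ and for the vectors $\xi^-$. By \eqref{eq:res},
\begin{equation}\label{eq:xi}
(\Hn\mp\sigma I)\xi^\pm=\pm\sigma^{-1}(\Hn^2-\sigma^2I)\psi
\end{equation}
has norm $O(n^{-20})$.

Let $\cI^\pm$ consist of the $i$ for which $\pm\lambda_i$ is within $n^{-10}/3$ of a level in $\cC$, and put $\cI(\cC)=\cI^+\cup\cI^-$. These sets are disjoint for different signs and clusters. Each $\xi^\pm$ is within $O(n^{-10})$ of the span of $\{v_i:i\in\cI^\pm\}$.

Let $\mathcal V^\pm$ be the span of the vectors $\xi^\pm$ coming from $\cC'$, and let $P^\pm$ be the orthogonal projection onto it. By \eqref{eq:gram}, $\dim\mathcal V^\pm=\#\cC'$, and every unit vector in $\mathcal V^\pm$ is within $O(n^{-9})$ of the span of $\{v_i:i\in\cI^\pm\}$. All vectors in $\mathcal V^\pm$ are supported in $S$. Hence
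\[
\sum_{i\in\cI^\pm}\|v_i\|_S^2\ge\sum_{i\in\cI^\pm}\|P^\pm v_i\|^2\ge(1-o(1))\,\#\cC' .
\]
Adding the two signs proves (iii).
\end{proof}

The constants in the proposition depend on $\sigma_0$. No uniformity is needed, because of the following averaging lemma. For a set of real numbers, $|\cdot|$ denotes Lebesgue outer measure.

\begin{lemma}\label{lem:avg}
Let $E$ be a Borel set of Diophantine levels and let $\beta>0$. Along a sequence of grids with $n\to\infty$, let $W_1,\dots,W_N\ge0$ be weights. Suppose that, for each $\sigma_0\in E$,
\[
\sum_{i\in\cI_{\sigma_0}}W_i\ge(\beta-o(1))\,2n^{-1/2}\alpha'(\sigma_0).
\]
Then $\liminf\sum_{i=1}^NW_i\ge\beta\,|\alpha(E)|$.
\end{lemma}

\begin{proof}
Each $i$ belongs to $\cI_{\sigma_0}$ for a set of $\sigma_0$ of length $2(n^{-1/2}+n^{-10})$. Integrating over $E$ and applying Fatou's lemma gives $\liminf\sum_iW_i\ge\beta\int_E\alpha'$. Since $\alpha$ is differentiable at every point of $E$, the standard bound $|\alpha(E)|\le\int_E|\alpha'|$ applies.
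\end{proof}

We are now ready for the first theorem. Let $\Delta(r)$ be the union of the corner triangle $\{x_1+x_2\le r\}$ and its mirror image, so that $\#\Delta(r)\le r^2$. A unit vector of constant modulus has mass $\#\Delta(r)/N$ on this set.

\begin{theorem}\label{thm:main}
Suppose that $f$ has an interval of admissible levels on which $\alpha$ is not constant. Then for every $C>0$ there is $\delta>0$ with the following property. For all sufficiently large $n$ and every orthonormal eigenbasis of $\Yn\Tn(f)$, there is $r\in[\delta n,n/2]$ such that
\[
\|v_i\|_{\Delta(r)}^2\ge C\,\frac{\#\Delta(r)}{N}\qquad\text{for at least $\delta n^2$ indices $i$.}
\]
In particular, if $n_1/n_2$ stays between two positive constants, then \eqref{eq:QE} fails for every choice of eigenbases.

The hypothesis holds if $f$ is nonnegative or triangular and $\alpha$ is not constant on an interval of oblique levels. It is stable under small changes of $f$ within any fixed degree.
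\end{theorem}

\begin{proof}
The last paragraph follows from Lemma~\ref{lem:adm} and the continuity of rotation numbers.

The values of $\alpha$ fill an interval, and almost all of them are Diophantine. We can therefore fix $\Lambda_0$ such that the set $E$ of Diophantine levels in the given interval with $\Lambda<\Lambda_0$ satisfies $|\alpha(E)|>0$. Let $J\in\N$, and put
\[
r_j=10^{-j}n/2,\qquad M_j=r_j/\Lambda_0,\qquad W(v)=\max_{0\le j<J}r_j^{-2}\|v\|^2_{\Delta(r_j)} .
\]
Take any sequence of grids with $n\to\infty$, and any eigenbases. For $\sigma_0\in E$, apply Proposition~\ref{prop:key} with $\kappa n=M_J$.

Let $j<J$ and let $n$ be large. By (i), there are at least $0.49XM_j^2$ pairs with $m\le M_j$, and at most $0.0051XM_j^2$ pairs with $m\le M_{j+1}$. By (ii) with $L=24$, the former pairs meet at least $(0.49-0.125)XM_j^2/24$ clusters. Subtracting, we see that at least $XM_j^2/100$ clusters have their smallest $m$ in $(M_{j+1},M_j]$.

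For that smallest $m$ we have $S_m\subset\Delta(r_j)$. So (iii) gives $\sum_{i\in\cI(\cC)}W(v_i)\ge r_j^{-2}$ for each of these clusters. Different values of $j$ use different clusters, and therefore
\[
\sum_{i\in\cI_{\sigma_0}}W(v_i)\ge\frac{JX}{100\Lambda_0^2}.
\]
By Lemma~\ref{lem:avg},
\[
\liminf\sum_{i=1}^NW(v_i)\ge\frac{J\,|\alpha(E)|}{100\Lambda_0^2}.
\]
Choose $J$ so that the right side is at least $C+2$. The sequence was arbitrary, so the sum exceeds $C+1$ for all large $n$ and all eigenbases.

The indices with $W(v_i)<C/N$ contribute at most $C$ to the sum, and every index contributes at most $r_J^{-2}$. Thus at least $r_J^2$ indices have $W(v_i)\ge C/N$. For at least $r_J^2/J$ of them the maximum defining $W$ is attained at the same $j$. This proves the first assertion with $\delta=10^{-2J}/(4J)$. To contradict \eqref{eq:QE}, take $C=2$ and let $D$ be the indicator of $\Delta(r)$.
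\end{proof}

When the distortion is close to $1$, the strips $S_m$ are thin and the trapped waves account for nearly the whole space. This leads to a much stronger conclusion.

\begin{theorem}\label{thm:loc}
Let $f_0$ be nonnegative or triangular, of degree at most $d$. Suppose that $|f_0(\vet)|=p(\theta_1-\theta_2)$, where $p$ is differentiable on $(0,\pi)$ and $p'\ne0$ there. For every $\delta\in(0,1)$ there is a neighbourhood of $f_0$, among the trigonometric polynomials with real coefficients and degree at most $d$, in which every $f$ has the following property.

If $n_1=n_2$ is sufficiently large, then in every orthonormal eigenbasis of $\Yn\Tn(f)$ at least $(1-\delta)N$ vectors $v_i$ admit a set $S$, depending on $i$, with
\[
\#S\le\delta N,\qquad \|v_i\|_S^2\ge1-\delta .
\]
\end{theorem}

\begin{proof}
Put $\kappa=\delta^2/5$. Choose $L\ge6/\kappa$, and then $\Lambda_0>1$ with $\Lambda_0^{-2}\ge1-\kappa$ and $L(1-\Lambda_0^{-4})<\delta$.

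The function $p$ is even. Every $\sigma$ strictly between $p(0)$ and $p(\pi)$ is therefore an oblique level of $f_0$, at which $\phi_\pm$ and $G$ are translations. The rotation numbers of these levels fill $(0,1)$. Fix a compact interval $I$ of such levels and $\nu>0$ such that $\alpha(I)\cap\mathcal D_\nu$ has measure greater than $1-\kappa/2$.

For $f$ near $f_0$, the levels in $I$ are admissible by Lemma~\ref{lem:adm}. By the implicit function theorem, $\phi_\pm$ and $G$ are uniformly close to translations on a fixed complex strip. Theorem~\ref{thm:circle}(ii) then gives $\Lambda<\Lambda_0$ on the set $E=\{\sigma\in I:\alpha(\sigma)\in\mathcal D_\nu\}$. By continuity of rotation numbers, also $|\alpha(E)|\ge1-\kappa$. We fix such an $f$.

Put $W(v)=\max_{\#S\le\delta N}\|v\|_S^2$, and apply Proposition~\ref{prop:key} at $\sigma_0\in E$. By (i), and by (ii) with $M=n/\Lambda_0$, the clusters with at most $L$ elements contain at least
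\[
\tfrac12Xn^2\big(\Lambda_0^{-2}-\kappa^2-6/L-o(1)\big)\ge\tfrac12XN\,(1-3\kappa-o(1))
\]
pairs. Each $S_m$ has at most $(1-\Lambda_0^{-4})N+O(n)$ points, so a union of $L$ of them has at most $\delta N$ points for large $n$. Applying (iii) with $\cC'=\cC$ gives
\[
\sum_{i\in\cI_{\sigma_0}}W(v_i)\ge XN\,(1-3\kappa-o(1)).
\]
By Lemma~\ref{lem:avg}, along any sequence of square grids and eigenbases,
\[
\liminf\frac1N\sum_{i=1}^NW(v_i)\ge(1-3\kappa)(1-\kappa)>1-\delta^2 .
\]
Since $W\le1$, for large $n$ fewer than $\delta N$ indices can have $W(v_i)<1-\delta$.
\end{proof}

For the smallest stencils the construction is exact at every oblique level with rational rotation number. Let $f$ have degree at most $1$. Put $F=f-\sigma$ if $f$ is nonnegative, and $F=|f|^2-\sigma^2$ if $f$ is triangular. In both cases $F$ is real and of degree at most $1$. Define
\begin{equation}\label{eq:omega}
\omega(s)=c_\sigma\int_0^s\frac{\dd s'}{|\partial_2F(s',\phi_+(s'))|},\qquad\text{with $c_\sigma$ chosen so that }\omega(2\pi)=2\pi .
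\end{equation}
Let $\Lambda(\sigma)$ be given by \eqref{eq:Lambda} with this $\omega$.

\begin{theorem}\label{thm:exact}
Let $f$ be nonnegative or triangular, of degree at most $1$, and let $I$ be a compact interval of oblique levels of positive length.
\begin{itemize}
\item[(i)] On $I$ we have $\alpha(\sigma)=\omega(G(0))/2\pi$. This function is analytic and $\alpha'>0$.
\item[(ii)] If $\alpha(\sigma)$ is rational, then $T(F)$ has an infinite-dimensional kernel in $\ell^2(\N^2)$. It contains, for every $m\in\N$ with $m\alpha(\sigma)\in\Z$, the exponentially decaying sequence
\begin{equation}\label{eq:mode}
\psi_m(\vex)=\int_0^{2\pi}\big(\ee^{-\ii x_2\phi_+(s)}-\ee^{-\ii x_2\phi_-(s)}\big)\,\ee^{-\ii x_1s}\,\ee^{\ii m\omega(s)}\,\omega'(s)\,\dd s .
\end{equation}
\item[(iii)] For every $\delta\in(0,1)$ there are $c,m_0>0$ such that the following holds for large $n$. If $\sigma\in I$ and $\alpha(\sigma)$ is rational with reduced denominator $q$, then $\Yn\Tn(f)$ has at least
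\[
\#\{m\in q\Z:\ m_0\le m\le(1-\delta)n/\Lambda(\sigma)\}
\]
eigenvalues within $\ee^{-cn}$ of $\sigma$, and at least as many within $\ee^{-cn}$ of $-\sigma$. Altogether this accounts for
\[
\Big((1-\delta)^2\int_I\frac{\alpha'(\sigma)}{\Lambda(\sigma)^2}\,\dd\sigma+o(1)\Big)n^2
\]
eigenvalues, counted with multiplicity.
\end{itemize}
\end{theorem}

\begin{proof}
(i) A real trigonometric polynomial of degree $1$ has opposite derivatives at its two zeros. So $|\partial_2F|$ has the same value $\tilde w(s)$ at the two points $(s,\phi_\pm(s))$. Likewise, $|\partial_1F|$ has the same value at $(s,\phi_+(s))$ and at $(G(s),\phi_+(s))$. The second fact reads $\phi_+'\tilde w=(\phi_-'\tilde w)\circ G$, that is, $G'=(\tilde w\circ G)/\tilde w$. Hence $\omega\circ G-\omega$ is constant, and the constant must be $2\pi\alpha$. Analyticity is now clear, and $\alpha'>0$ follows as in \eqref{eq:alphaprime}.

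(ii) Formula \eqref{eq:mode} defines $\psi_m$ on all of $\Z^2$, where it is annihilated by the stencil of $F$. It vanishes for $x_2=0$. For $x_1=0$, the substitution $s\mapsto G(s)$ shows that the second integral is $\ee^{2\pi\ii m\alpha}=1$ times the first, so $\psi_m$ vanishes there too. Since $F$ has degree at most $1$, it follows that $T(F)\psi_m=0$ on $\N^2$.

Suppose that $\vex\in\N^2$ and $x_1+x_2\ge(1+\delta/2)\Lambda m$. Then $x_1+x_2\phi_\pm'-m\omega'$ is at least a positive constant times $x_1+x_2$. Moving the contour to $\operatorname{Im}s=-\eta$, with $\eta>0$ small, gives
\begin{equation}\label{eq:decay}
|\psi_m(\vex)|\le C_1\ee^{-c_1(x_1+x_2)},
\end{equation}
with constants depending only on $f$, $I$ and $\delta$.

Up to a constant factor, the numbers $\psi_m(x_1,1)$, $x_1\in\Z$, are the Fourier coefficients of $(\ee^{-\ii\phi_+}-\ee^{-\ii\phi_-})\,\omega'\ee^{\ii m\omega}$. The first factor here does not vanish. Moving the contour upwards shows that the coefficients with $x_1\le0$ are $O(\ee^{-c_2(m+|x_1|)})$ for some $c_2>0$. By Parseval's identity there are $m_0,c_0>0$, uniform on $I$, such that
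\begin{equation}\label{eq:gram2}
\Big\|\sum_{m\ge m_0}y_m\psi_m\Big\|^2_{\N^2}\ge c_0\sum_{m\ge m_0}|y_m|^2
\end{equation}
for all finite sums. In particular, the kernel is infinite-dimensional.

(iii) In both cases $T(F)\psi_m=0$ implies $T(f)^*T(f)\psi_m=\sigma^2\psi_m$. For $m\le(1-\delta)n/\Lambda$, truncate $\psi_m$ to $x_1+x_2\le(1-\delta/2)n$. By \eqref{eq:decay}, the discarded part is exponentially small in $n$. Form $\xi^\pm$ from the truncated vector as in Step 4 above. By \eqref{eq:xi} and \eqref{eq:gram2}, these vectors span a space of the stated dimension on which $\|(\Hn\mp\sigma I)\xi\|\le\ee^{-cn}\|\xi\|$. The spectral theorem gives the required number of eigenvalues.

Distinct fractions with denominators at most $n$ differ by at least $n^{-2}$. For large $n$ the intervals around the corresponding levels are therefore disjoint. The total count is twice the number of integer points $(m,k)$ with $k/m\in\alpha(I)$ and $m_0\le m\le(1-\delta)n/\Lambda(\alpha^{-1}(k/m))$. Up to $o(n^2)$, this number of points is the area $\frac12(1-\delta)^2n^2\int_I\Lambda^{-2}\alpha'\,\dd\sigma$ of the region containing them.
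\end{proof}

The last theorem carries over to Toeplitz preconditioners with the same stencil.

\begin{corollary}
Let $f\ge0$ and $h>0$ have real coefficients and degree at most $1$. Define oblique levels with $f/h$ in place of $|f|$, and put $F=f-\sigma h$. Then the conclusions of Theorem~\ref{thm:exact} hold for $\Tn(h)^{-1}\Yn\Tn(f)$.
\end{corollary}

\begin{proof}
The proofs of (i) and (ii) use only that $F$ is real and of degree at most $1$, and that $\partial_\sigma G>0$. For (iii), take $\xi^\pm=\psi\pm\Yn\psi$, where $\psi$ is the truncation of $\psi_m$. Both Toeplitz matrices commute with $\Yn$, so $(\Yn\Tn(f)\mp\sigma\Tn(h))\xi^\pm$ is exponentially small. The eigenvalues of $\Tn(h)$ lie in $[\min h,\max h]$. We can therefore apply the spectral theorem to the symmetric matrix $\Tn(h)^{-1/2}\Yn\Tn(f)\Tn(h)^{-1/2}$.
\end{proof}

\section{Examples}\label{sec:ex}
We now verify the hypotheses for some concrete matrices. We write $z_j=\ee^{\ii\theta_j}$.

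\begin{example}\label{ex:tri}
Let $f=\varepsilon+z_1+z_2$ with $0<\varepsilon<1$. The first test problem in \cite{MP21} has this form, but with constant term $4$, and it is not covered by what follows.

For fixed $z_1$, the range of $|f|$ is the interval from $\big||\varepsilon+z_1|-1\big|$ to $|\varepsilon+z_1|+1$. So if $\varepsilon<\sigma<2-\varepsilon$, every vertical circle meets $\{|f|=\sigma\}$ transversally in two points. By symmetry, so does every horizontal circle. Deforming $\varepsilon$ to $0$ shows that the two branches are increasing. All these levels are therefore oblique, and Theorems~\ref{thm:main} and~\ref{thm:exact} apply. Theorem~\ref{thm:loc} applies when $\varepsilon$ is small.

One resonant level can be found by hand. For $\sigma^2=2-\varepsilon^2$ we have
\[
z_1z_2\,(|f|^2-\sigma^2)=(1+\varepsilon z_1)(1+\varepsilon z_2)\big(\mathcal B(z_1)+\mathcal B(z_2)\big),
\qquad \mathcal B(z)=\frac{z(z+\varepsilon)}{1+\varepsilon z}.
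\]
Thus $G$ exchanges the two points of the circle at which $\mathcal B$ takes a given value, and $\alpha=1/2$. Direct substitution confirms that $(-\varepsilon)^{x_1+x_2}$ is an eigenvector of $T(|f|^2)$ with eigenvalue $2-\varepsilon^2$. By Theorem~\ref{thm:exact}, the number of eigenvalues of $\Yn\Tn(f)$ exponentially close to each of $\pm\sqrt{2-\varepsilon^2}$ is at least a constant times $n$.
\end{example}

\begin{example}
The function
\[
f=2-2\cos(\theta_1-\theta_2)+\varepsilon\,(4-2\cos\theta_1-2\cos\theta_2)=(2+\varepsilon)^2-|\varepsilon+z_1+z_2|^2
\]
generates the seven-point discretization of $-(\partial_1-\partial_2)^2-\varepsilon(\partial_1^2+\partial_2^2)$. By Example~\ref{ex:tri}, for $0<\varepsilon<1$ all levels in $(8\varepsilon,4+4\varepsilon)$ are oblique. So Theorems~\ref{thm:main} and~\ref{thm:exact} apply for every such $\varepsilon$.

Theorem~\ref{thm:main} continues to apply after a small nonsymmetric term of any fixed bandwidth is added, such as upwind convection. Theorem~\ref{thm:loc} applies when $\varepsilon$ and this term are both small. Adding a positive constant to $f$ beforehand gives examples that are also uniformly well conditioned.
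\end{example}

\begin{example}\label{ex:graph}
Consider the connected graph on $\Z^2$ with steps $\pm(1,0)$ and $\pm(j,-j)$, $1\le j\le R$. Up to a multiple of the identity, its adjacency matrix on a box with Dirichlet conditions is $\Tn(f)$, where
\[
f=2R+4+2\cos\theta_1+K_R(\theta_1-\theta_2)>0,\qquad K_R(t)=\frac{\sin((R+\frac12)t)}{\sin(t/2)} .
\]
Take $\sigma=2R+4+(2R+1)\ell$ with $0.6\le\ell\le0.9$, and let $y\in(0,\pi)$ solve $\sin y=\ell y$. Outside its main lobe, $|K_R|\le R+\frac12$. For large $R$ the level set is therefore given by
\[
\theta_2-\theta_1=\pm\frac{y}{R+\frac12}+O(R^{-2}),
\]
and on it $|K_R'|$ is of order $R^2$. These levels are oblique, and
\[
\alpha=1-\frac{y}{\pi(R+\frac12)}+O(R^{-2}),
\]
which is not constant in $\ell$. So Theorem~\ref{thm:main} applies.

Since $\Tn(f)$ is positive definite and $\Hn^2=\Tn(f)^2$, every eigenbasis of $\Hn$ is an eigenbasis of the adjacency matrix. Thus \eqref{eq:QE}, which holds for this graph under periodic conditions \cite[Theorem 1.1]{MS}, fails under Dirichlet conditions.
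\end{example}

\section{Conclusions}\label{sec:conc}
The law $\pm|f|$ for the eigenvalues of flipped two-level Toeplitz matrices does not extend to a plane-wave description of the eigenvectors. On an interval of admissible levels with nonconstant rotation number, two corners of the grid trap waves, and equidistribution fails for every eigenbasis. Near diagonal diffusion on square grids, most eigenvectors are localized. For the stencils of Theorem~\ref{thm:exact}, the trapped eigenvalues are indexed by rational numbers and are independent of the grid, up to exponentially small errors.

Outside the perturbative setting of Theorem~\ref{thm:loc}, we have proved that the exact eigenvectors have excess mass at the corners, but not that they are fully localized. The latter would follow if one could exclude near-coincidences between trapped and untrapped eigenvalues. We have not treated levels that are not oblique, or matrices with three or more levels.

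\end{document}
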